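# Sharp Dimension-Free Error Rates for the Penalized Equation of Absolute-Value Linear Complementarity Problems with Finite-Difference Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of positive definite M-matrices, the penalized equation $Ax-|x|+\lambda[x]_+^{1/\ell}=b$ approximates the absolute-value linear complementarity problem with an error $O(\lambda^{-\ell/2})$ that is uniform in the number of unknowns. For a fixed problem the order is twice as large. We determine how much of this gap can be closed uniformly when $A=-\Delta_h+2I$, where $\Delta_h$ is the finite-difference Dirichlet Laplacian on a bounded open subset of $\mathbb R^d$. For $b$ bounded in the discrete $L^{\ell+1}$ norm, the worst $L^2$ error over all meshes has exact order $\lambda^{-\ell(2\ell+1)/(3\ell+1)}$ if $d=1$, $\lambda^{-\ell/2}(\log\lambda)^{-1/2}$ if $d=2$, and $\lambda^{-\ell/2}$ if $d\ge3$. More generally, we find the exact order of the $L^p$ error for $L^q$ data whenever $1<q<\infty$ and $1/q-1/p<2/d$. For $d\ge3$ the $L^1$ order $\theta$ satisfies $1/\theta=1/\ell+1/(q-1)$, so it stays below $q-1$ for every power $\ell$.

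## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute-value linear complementarity problem AVLCP$(A,b)$ of Noor et al. [2] asks for a vector $x$ with

$$x\le0,\qquad Ax-|x|-b\le0,\qquad (Ax-|x|-b)^Tx=0.\tag{1}$$

Li, Han, and Yang [1] approximate its solution $x^*$ by the solution $x_\lambda$ of

$$Ax_\lambda-|x_\lambda|+\lambda[x_\lambda]_+^{1/\ell}=b,\qquad \lambda>1,\quad \ell\ge1.\tag{2}$$

They work under two assumptions:

- (A1) $x^TAx\ge\gamma x^Tx$ for all $x$, where $\gamma>1$;
- (A2) the off-diagonal entries of $A$ are nonpositive.

Their Theorem 10 bounds the Euclidean error by $C\lambda^{-\ell/2}$, with $C$ independent of $n$. The constant in their proof contains the Frobenius norm of $A$, but the usual energy argument removes it (Lemma 3):

$$\|x_\lambda-x^*\|_2^2\le\frac{\|b\|_{\ell+1}^{\ell+1}}{(\gamma-1)\lambda^{\ell}}.\tag{3}$$

The exponent $\ell/2$ goes back to Bensoussan and Lions [3] for $\ell=1$. For general $\ell$ it is due to Wang, Yang, and Teo [4] and Wang and Yang [5]. Faster convergence is known in two situations. For a fixed finite-dimensional problem the error is $O(\lambda^{-\ell})$, with a constant depending on the problem (see, e.g., [6]). For obstacle problems with bounded data and $\ell=1$, the maximum-norm error is $O(\lambda^{-1})$ [7, 8]; related maximum-norm estimates are in [9]. In the other direction, Howison et al. [10] show that concave kinks in an obstacle reduce the order of the linear penalty. Such kinks correspond to measures as right-hand sides, which are not covered by a bound on $\|b\|_{\ell+1}$.

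The proof of (3) also controls the energy norm. One might therefore expect a duality argument to improve the order in weaker norms, at least for discrete Laplacians. Christof and Meyer [11] found obstructions to such arguments for the finite element error of obstacle problems. To our knowledge, the exact order of the penalization error in weak norms has not been determined for $L^q$ data, even for $\ell=1$.

In this paper we determine it for $A=-\Delta_h+2I$ on a bounded open subset of $\mathbb R^d$. In the norms of (3), weighted by the cell volume, the worst error over all meshes and all $\|b\|_{\ell+1}\le1$ has order

$$\lambda^{-\frac{\ell(2\ell+1)}{3\ell+1}}\quad(d=1),\qquad \frac{\lambda^{-\ell/2}}{\sqrt{\log\lambda}}\quad(d=2),\qquad \lambda^{-\ell/2}\quad(d\ge3).\tag{4}$$

Thus (3) can be improved by a power on the line, by exactly $\sqrt{\log\lambda}$ in the plane, and only by a constant in higher dimensions. The lower bounds hold even in $L^1$, and on every sufficiently fine mesh.

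In our examples the contact set consists of small balls with negligible total volume and capacity of order one. This geometry is borrowed from the theory of perforated domains of Cioranescu and Murat [12]. We also use two classical elliptic tools, Hopf's barrier and Moser's testing with powers.

Section 2 collects notation and basic inequalities. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 gives examples, including a time-dependent problem in one space variable.

## 2. Preliminaries

Inequalities, powers, $|x|$, and $[x]_+=\max\{x,0\}$ are understood componentwise.

**Definition 1.** A *penalty function* is a continuous nondecreasing function $\beta:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. Its penalized equation is

$$g(x):=Ax-|x|+\beta(x)-b=0.\tag{5}$$

Equation (2) is the case $\beta(t)=\lambda[t]_+^{1/\ell}$. Under (A1), the maps $g$ and $x\mapsto Ax-|x|$ are continuous and strongly monotone. Hence (5) and (1) have unique solutions $x_\beta$ and $x^*$. Throughout we write

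$$e=x_\beta-x^*,\qquad w=[x_\beta]_+,\qquad L=A-I,\qquad M=A+I.$$

**Lemma 2.** *Under (A1) and (A2), $g(u)\le0$ implies $u\le x_\beta$.*

*Proof.* Let $v=[u-x_\beta]_+$. By (A2) and the monotonicity of $\beta$,

$$0\ge v^T(g(u)-g(x_\beta))\ge v^TAv-v^Tv\ge(\gamma-1)v^Tv.\qquad\square$$

**Lemma 3.** *Under (A1) and (A2), we have $e\ge0$, $e=w$ on $\{x^*=0\}$, and*

$$Lw+\beta(w)\le[b]_+,\qquad Le\le(b-\beta(e))\,\mathbf 1_{\{x^*=0\}}.\tag{6}$$

*For equation (2), estimate (3) holds.*

*Proof.* Since $g(x^*)\le0$, Lemma 2 gives $e\ge0$. Hence $e=x_\beta=w$ on $\{x^*=0\}$.

By (A2), if $u\ge v$ and $u_i=v_i$, then $(Au)_i\le(Av)_i$. Apply this to the pair $(w,x_\beta)$ where $w_i>0$, and to $(w,0)$ elsewhere. This gives the first inequality in (6). Applied to $(e,x_\beta)$, it gives the second inequality where $x_i^*=0$. Where $x_i^*<0$, complementarity gives

$$(Ae)_i=|(x_\beta)_i|-|x_i^*|-\beta((x_\beta)_i)\le e_i.$$

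For (2), the inequality $b_i>\lambda e_i^{1/\ell}$ implies $e_i<(b_i/\lambda)^\ell$. Therefore

$$(\gamma-1)e^Te\le e^TLe\le\lambda^{-\ell}\sum_i[b_i]_+^{\ell+1}.\qquad\square$$

We now specify the matrices used in Sections 3 and 4. Fix a nonempty bounded open set $\Omega\subset\mathbb R^d$. For $0<h\le1$, vectors are functions on the grid $h\mathbb Z^d$ that vanish outside $\Omega_h=\Omega\cap h\mathbb Z^d$. We take

$$A=-\Delta_h+2I\ \text{ on }\Omega_h,\qquad \Delta_hu(z)=h^{-2}\sum_{|z'-z|=h}\bigl(u(z')-u(z)\bigr).\tag{7}$$

This matrix satisfies (A1) with $\gamma=2$, and it satisfies (A2). We also regard $L=-\Delta_h+1$ and $M=-\Delta_h+3$ as operators on the whole grid. Since $e,w\ge0$, both inequalities in (6) remain true outside $\Omega_h$.

For a point $z$, $|z|$ is its Euclidean length, and $B(z,r)$ is an open ball. We write $\int u=h^d\sum_zu(z)$. The norms $\|\cdot\|_p$, the convolution $*$, and the measure $|S|$ of a grid set all refer to this weighted sum. The weight does not affect (3).

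Positive constants $c,C$ may change from line to line. They depend at most on $\Omega,d,p,q,\ell$, and never on $h$, $b$, or $\lambda$. The symbol $\asymp$ denotes two-sided bounds with such constants.

Let $H_t$ be the convolution kernel of $\exp(t\Delta_h)$, so that $H_t\ge0$ and $\int H_t=1$. The next lemma consists of standard estimates on $\mathbb Z^d$, rescaled to mesh size $h$.

**Lemma 4** (see [13, 14]). *We have $H_t(z)\le C(\sqrt t+|z|+h)^{-d}$, and $H_t(z)\ge ct^{-d/2}$ whenever $\sqrt t\ge\max\{|z|,h\}$. If $d\ge3$, every finitely supported $u$ satisfies*

$$\|u\|_{2d/(d-2)}^2\le C\int u\,(-\Delta_hu).\tag{8}$$

The Green function of $-\Delta_h+r^{-2}$ is $G_r=\int_0^\infty\exp(-t/r^2)H_t\,dt$. We put $G=G_1$ and

$$\Gamma(r)=1\quad(d=1),\qquad \Gamma(r)=\log(3+1/r)\quad(d=2),\qquad \Gamma(r)=r^{2-d}\quad(d\ge3).$$

Lemma 4 and interpolation give $\|H_t\|_a\le Ct^{-d(1-1/a)/2}$. Integrating this bound and the pointwise bound in $t$, we obtain

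$$G(z)\le C\,\Gamma(|z|+h),\qquad \|G_r\|_a\le Cr^{2-d(1-1/a)}\quad\text{if }a\ge1,\ d(1-1/a)<2.\tag{9}$$

**Lemma 5.** *If a grid function $U$ satisfies $U\ge w$ and $LU\ge0$, then $e\le U$. In particular, $\|e\|_\infty\le\|w\|_\infty$.*

*Proof.* Otherwise $e-U$ attains a positive maximum, and there $L(e-U)>0$. At that point $e>w$, so $x^*<0$ and $Le\le0$ by Lemma 3. This contradicts $LU\ge0$. $\square$

## 3. Upper Bounds for the Penalized-Equation Approximation

Let $\ell\ge1$, $1<q<\infty$, and $1\le p\le\infty$. For the matrix (7) and equation (2), define

$$E(h,\lambda)=\sup_{\|b\|_q\le1}\|x_\lambda-x^*\|_p.$$

We use the exponents

$$s=1+\frac{q-1}{\ell},\qquad \theta=\frac{q-1}{s}=\frac{\ell(q-1)}{\ell+q-1},\qquad \theta_p=\frac{\ell(2q-d+dq/p)}{2q+d(\ell-1)},$$

and the assumption

- (A3) $1/q-1/p<2/d$, that is, $\theta_p>0$.

It holds automatically for $d\le2$. Remark 11 shows that it is necessary for uniform convergence. The exact rate will be

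$$\Phi(\lambda)=\begin{cases}\lambda^{-\theta_\infty},& d=1\text{ or }p=\infty,\\ \lambda^{-\theta}(\log\lambda)^{-1/s},& d=2,\ p<\infty,\\ \lambda^{-\min\{\theta,\theta_p\}},& d\ge3,\ p<\infty.\end{cases}\tag{10}$$

We begin with a pointwise estimate.

**Lemma 6.** *Let $q>d/2$ and $a=1-d/(2q)$. If $v\ge0$ is finitely supported and $Lv+\lambda v^{1/\ell}\le f$ on the grid, then*

$$\|v\|_\infty^{\,1-a+a/\ell}\le C\lambda^{-a}\|f\|_q.$$

*For $d=2$ this reads $\|v\|_\infty^s\le C\lambda^{1-q}\|f\|_q^q$.*

*Proof.* Let $T=\|v\|_\infty>0$ and $r^{-2}=1+\lambda T^{1/\ell-1}$. Since $v^{1/\ell}\ge T^{1/\ell-1}v$, we have $(-\Delta_h+r^{-2})v\le f$, so $v\le G_r*f$. Hölder's inequality and (9) give

$$T\le Cr^{2a}\|f\|_q\le C(\lambda^{-1}T^{1-1/\ell})^a\|f\|_q.\qquad\square$$

**Theorem 7.** *For the matrices (7), under (A3), $E(h,\lambda)\le C\,\Phi(\lambda)$ for all $0<h\le1$ and $\lambda\ge2$.*

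*Proof.* Let $\|b\|_q\le1$. Since $|\Omega_h|\le C$, a bound for $\|e\|_p$ implies the same bound for all smaller $p$.

*Case 1: $d=1$ or $p=\infty$.* Here $q>d/2$, and the exponent $a$ of Lemma 6 satisfies $a/(1-a+a/\ell)=\theta_\infty$. By (6) and Lemmas 5 and 6,

$$\|e\|_\infty\le\|w\|_\infty\le C\lambda^{-\theta_\infty}.\tag{11}$$

*Case 2: $d\ge3$ and $p<\infty$.* The exponent $\theta_p$ decreases in $p$ and equals $\theta$ at $p=sd/(d-2)$. We may therefore assume $p\ge sd/(d-2)$. Put $r=p(d-2)/d\ge s$.

Since $p>s\ge q/\ell$, assumption (A3) allows us to define $a>0$ by

$$a\Bigl(\frac\ell q-\frac1p\Bigr)=\frac2d+\frac1p-\frac1q.$$

Equivalently,

$$\frac{1+a\ell}{q}+\frac{r-1-a}{p}=1.\tag{12}$$

The left side of (12) increases with $a$. It is at least $1$ at $a=r-1$, because $r\ge s$. Hence $a\le r-1$.

For $u,v\ge0$, the Cauchy–Schwarz inequality gives

$$(u-v)(u^{r-1}-v^{r-1})\ge\frac{4(r-1)}{r^2}(u^{r/2}-v^{r/2})^2.$$

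Apply (8) to $e^{r/2}$, use this inequality on each grid edge, and then use (6):

$$\|e\|_p^r\le C\int e^{r-1}(-\Delta_he)\le C\int e^{r-1}[b-\lambda e^{1/\ell}]_+.$$

Where the last integrand is nonzero, $e^a\le(b/\lambda)^{a\ell}$. By Hölder's inequality and (12),

$$\|e\|_p^r\le C\lambda^{-a\ell}\int[b]_+^{1+a\ell}e^{r-1-a}\le C\lambda^{-a\ell}\|e\|_p^{r-1-a}.$$

The claim follows because $a\ell/(1+a)=\theta_p$.

*Case 3: $d=2$ and $p<\infty$.* Estimate (11) holds with $\theta_\infty=\theta$, so we may assume that $\lambda$ is large. Since $0<\theta<\ell$, we can fix $\varepsilon>0$ with $2\varepsilon<\theta<\ell(1-2\varepsilon/q)$. Put $r=\lambda^{-\varepsilon}$. Then $w\le r^2/4$ by (11).

Suppose first that $h>r$. At a maximum point of $w$, (6) gives $\lambda w^{1/\ell}\le\|b\|_\infty\le h^{-2/q}$. Thus $\|e\|_\infty\le\lambda^{-\ell(1-2\varepsilon/q)}\le C\Phi(\lambda)$.

Now let $h\le r$. Tile the plane by half-open squares $Q$ of side $r$. Let $z_Q$ maximize $w$ among the grid points of $Q$, and put $t_Q=w(z_Q)$. The function

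$$v(z)=\bigl[w(z)-|z-z_Q|^2/4\bigr]_+$$

vanishes outside $B_Q=B(z_Q,r)\cap\Omega_h$. Where $v>0$, we have $v\le w$ and $-\Delta_hv\le-\Delta_hw+1$. Consequently

$$Lv+\lambda v^{1/\ell}\le([b]_++1)\mathbf 1_{B_Q}$$

on the whole grid. We have $v(z_Q)=t_Q$, and the sets $B_Q$ have bounded overlap. Lemma 6 therefore gives

$$\sum_Qt_Q^s\le C\lambda^{1-q}\sum_Q\int_{B_Q}([b]_++1)^q\le C\lambda^{1-q}.\tag{13}$$

For $z\in Q$, Lemma 4 yields $G(z-z_Q)\ge c\int_{2r^2}^1dt/t\ge c_1\log\lambda$. Hence, for any $t>0$, the function

$$U=t+\frac1{c_1\log\lambda}\sum_{t_Q>t}t_Q\,G(\cdot-z_Q)$$

satisfies $U\ge w$ and $LU\ge0$. By Lemma 5, (9), and (13),

$$\|e\|_p\le Ct+\frac{C\,t^{1-s}\lambda^{1-q}}{\log\lambda}.$$

The choice $t^s=\lambda^{1-q}/\log\lambda$ finishes the proof. $\square$

## 4. Lower Bounds for the Penalized-Equation Approximation

We prescribe the solution of (1) together with a subsolution of (5) lying well above it. The right-hand side is then read off from these two functions.

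### 4.1. Construction of the Right-Hand Sides

A *block of width $\rho$* is a triple $(\chi,\psi,f)$ of grid functions vanishing outside $B(0,5)$, with $0\le\chi,\psi\le1$, such that

$$|\Delta_h\chi|+3\chi\le f,\qquad M\psi+c_0\rho^{-2}\mathbf 1_{\{\psi>\chi\}}\le f\,\mathbf 1_{\{\chi=0\}}.\tag{14}$$

Here $c_0\in(0,1)$ is a sufficiently small constant depending only on $d$.

**Lemma 8.** *If $0<\rho\le c_0$ and $h\le c_0\rho$, there are blocks of width $\rho$ of the following two kinds:*

1. *a single block, with $\|f\|_q\le C_0\rho^{d/q-2}$ and $\|\psi\|_p\ge c\rho^{d/p}$;*
2. *a perforated block, with $\|f\|_q\le C_0\rho^{d/q-2}\Gamma(\rho)^{1/q}$ and $\|\psi\|_p\ge c$.*

*The constants depend only on $d,p,q$.*

*Proof.* *Step 1: a barrier.* Let $\alpha=d+1$, $\eta=h/\rho$, and $\omega(z)=\exp(-\alpha|z|^2/\rho^2)$. Using $\cosh u\ge1+u^2/2$ and $\exp(-\alpha\eta^2)\ge1-\alpha\eta^2\ge1/2$, we find

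$$\Delta_h\omega=\frac{2\omega}{h^2}\sum_{i=1}^d\Bigl(\exp(-\alpha\eta^2)\cosh\frac{2\alpha\eta z_i}{\rho}-1\Bigr)\ge\frac{2\alpha\omega}{\rho^2}\Bigl(\frac{\alpha|z|^2}{\rho^2}-d\Bigr).$$

Put $\varphi=[\omega-\exp(-9\alpha)]_+$. Where $\varphi>0$, we have $M\varphi\le-\Delta_h\omega+3\omega$. Since $2\alpha\ge4$ and $\rho\le1$,

$$M\varphi\le\begin{cases}C\rho^{-2},&|z|\le\rho,\\-\exp(-9\alpha)\rho^{-2},&\rho<|z|<3\rho,\\0,&|z|\ge3\rho.\end{cases}\tag{15}$$

Also $\varphi\ge c$ for $|z|\le\rho$. Thus $\chi=0$, $\psi=\varphi$, $f=C\rho^{-2}\mathbf 1_{B(0,3\rho)}$ is a single block.

*Step 2: a small set with bounded potential.* Let $\delta=\Gamma(\rho)^{-1/d}$. For small $c_0$ we have $8\rho\le\delta\le1$. Choose a maximal family of grid points $z_1,\dots,z_K$ in $B(0,1)$ with mutual distances at least $\delta$. Comparing volumes gives $K\asymp\delta^{-d}=\Gamma(\rho)$.

Let $S$ be the set of grid points at distance at most $\rho$ from some $z_j$. Let $S'$ be the set of those at distance less than $3\rho$. The function $\nu=\mathbf 1_S/|S|$ satisfies

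$$\int\nu=1,\qquad \nu\le C\rho^{-d}/\Gamma(\rho)\le C\rho^{-2}.$$

We claim that $G*\nu\le C_1$ for a constant $C_1$. Fix a grid point $z$. Each of the $K$ balls of $S$ carries mass $1/K$. At most one center has $|z-z_j|<\delta/2$. By (9), its ball contributes at most

$$\frac{C}{K\rho^d}\Bigl(\int_{|z'|\le\rho}\Gamma(|z'|+h)+\rho^d\,\Gamma(\rho)\Bigr)\le\frac{C\,\Gamma(\rho)}K\le C.$$

Every other ball contributes at most

$$\frac CK\,\Gamma\Bigl(\frac{|z-z_j|}2\Bigr)\le C\int_{B(z_j,\delta/2)}\Gamma\Bigl(\frac{|z-\xi|}4\Bigr)d\xi,$$

where the last integral is a Lebesgue integral. The balls $B(z_j,\delta/2)$ are disjoint subsets of $B(0,2)$. Since $\Gamma$ is nonincreasing and $\Gamma(|\cdot|)$ is locally integrable, the sum is bounded uniformly in $z$. This proves the claim.

*Step 3: the perforated block.* Let $u$ solve $Mu=\nu$ at the grid points of $B(0,3)$, with $u=0$ elsewhere. The maximum principle gives $u\ge0$. Hence $Lu\le Mu\le\nu$ on the whole grid, and $u\le G*\nu\le C_1$.

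Fix a smooth function $\zeta$ with $0\le\zeta\le1$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge4/3$. Summation by parts gives

$$1=\int\nu\,\zeta(\cdot/2)=\int u\,M\bigl(\zeta(\cdot/2)\bigr)\le C\int u.\tag{16}$$

Define

$$\psi=\frac{u}{2C_1}+\frac12\sum_j\varphi(\cdot-z_j),\qquad \chi=\zeta(\cdot/3)-\sum_j\zeta\Bigl(\frac{\cdot-z_j}{\rho}\Bigr),$$

and let $f=C(\mathbf 1_{B(0,5)}+\rho^{-2}\mathbf 1_{S'})$ with $C$ large. The balls $B(z_j,3\rho)$ are disjoint and lie in $B(0,2)$. So $0\le\chi,\psi\le1$, and the first inequality in (14) holds.

For the second inequality, note that $\chi=0$ on $S$ and $\{\psi>\chi\}\subset S'$. By (15) and $Mu\le\nu$,

$$M\psi\le C\rho^{-2}\ \text{ on }S,\qquad M\psi\le-\tfrac12\exp(-9\alpha)\rho^{-2}\ \text{ on }S'\setminus S,\qquad M\psi\le0\ \text{ elsewhere}.$$

This suffices when $c_0\le\frac12\exp(-9\alpha)$.

Finally, (16) gives $\|\psi\|_p\ge c\|\psi\|_1\ge c$. The bound for $\|f\|_q$ follows from $|S'|\le C\Gamma(\rho)\rho^d$ and $\Gamma(\rho)\rho^d\ge\rho^2\ge\rho^{2q}$. $\square$

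**Lemma 9.** *Let $z_0$ be a grid point, $0<R\le1$, $B(z_0,5R)\subset\Omega$, and $\tau>0$. Let $(\chi,\psi,f)$ be a block of width $\rho$ for the mesh size $h/R$. Then there is a vector $b$ supported in $B(z_0,5R)$, with*

$$\|b\|_q\le2\tau R^{d/q-2}\|f\|_q,\tag{17}$$

*such that, for every penalty function $\beta$,*

$$\beta(\tau)\le c_0\tau(\rho R)^{-2}\quad\Longrightarrow\quad\|x_\beta-x^*\|_p\ge\tau R^{d/p}\|\psi\|_p.\tag{18}$$

*If $b$ is instead the sum of finitely many such vectors belonging to disjoint balls, then (18) holds for each of the blocks.*

*Proof.* Let $\tilde\chi,\tilde\psi,\tilde f$ be the functions $\chi,\psi,R^{-2}f$ evaluated at $(z-z_0)/R$. Since $R\le1$ and $\psi\ge0$, (14) gives

$$|M\tilde\chi|\le\tilde f,\qquad M\tilde\psi+c_0(\rho R)^{-2}\mathbf 1_{\{\tilde\psi>\tilde\chi\}}\le y:=\tilde f\,\mathbf 1_{\{\tilde\chi=0\}}.$$

Set $b=\tau(y-M\tilde\chi)$, which satisfies (17). The vector $x^*=-\tau\tilde\chi$ solves (1), because $Ax^*-|x^*|-b=Mx^*-b=-\tau y$.

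The vector $v=x^*+\tau\tilde\psi$ is at most $\tau$, and it is positive only where $\tilde\psi>\tilde\chi$. Using $-|v|\le v$ and the hypothesis of (18), we get

$$g(v)\le Mv+\beta(v)-b\le\tau(M\tilde\psi-y)+\beta(\tau)\mathbf 1_{\{\tilde\psi>\tilde\chi\}}\le0.$$

Lemma 2 gives $e\ge\tau\tilde\psi$.

For a sum over disjoint balls, the solution $x^*$ is the sum of the individual solutions. For each block we then have $x^*\le-\tau\tilde\chi$ and $Mx^*-b\le-\tau y$, so the same computation applies. $\square$

### 4.2. Sharpness of the Upper Bounds

**Theorem 10.** *For the matrices (7), under (A3), there are constants $c,C,\lambda_0$ such that*

$$c\,\Phi(\lambda)\le E(h,\lambda)\le C\,\Phi(\lambda)\qquad\text{whenever }\lambda\ge\lambda_0\text{ and }h\le c\lambda^{-\ell/2}.$$

*In particular, $\sup_hE(h,\lambda)\asymp\Phi(\lambda)$ for $\lambda\ge\lambda_0$.*

*Proof.* The upper bound is Theorem 7. For the lower bound, fix $R\le1$ and a ball of radius $6R$ in $\Omega$. For small $h$ it contains a ball $B(z_0,5R)$ centered at a grid point.

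Put $\Gamma_*=1$ for a single block and $\Gamma_*=\Gamma(\rho)$ for a perforated block. Take

$$\tau=\frac{(\rho R)^{2-d/q}}{2C_0\,\Gamma_*^{1/q}}.\tag{19}$$

Then $\|b\|_q\le1$ by Lemma 8 and (17). The hypothesis of (18) is $\lambda\le c_0(\rho R)^{-2}\tau^{1-1/\ell}$. Raised to the power $\ell q$, it becomes

$$\rho^{2q+d(\ell-1)}\,\Gamma_*^{\,\ell-1}\le c_2\lambda^{-\ell q}\tag{20}$$

for a constant $c_2>0$. For a small fixed $\kappa>0$ and large $\lambda$, each of the following choices satisfies (20).

*(a) Single block, any $d$.* Take $\rho=\kappa\lambda^{-\ell q/(2q+d(\ell-1))}$. The error is at least $c\tau\rho^{d/p}\asymp\lambda^{-\theta_p}$.

*(b) Perforated block, $d=1$.* Take the same $\rho$. The error is at least $c\tau\asymp\lambda^{-\theta_\infty}$.

*(c) Perforated block, $d\ge3$.* The left side of (20) equals $\rho^{2\ell s}$. Take $\rho=\kappa\lambda^{-q/(2s)}$. The error is at least $c\tau\asymp\rho^{2-2/q}\asymp\lambda^{-\theta}$.

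*(d) Perforated block, $d=2$.* Take $\rho=\kappa\lambda^{-q/(2s)}(\log\lambda)^{-(\ell-1)/(2\ell s)}$. Then $\Gamma(\rho)/\log\lambda\to q/(2s)$, whatever $\kappa$ is. The error is at least $c\tau\asymp\lambda^{-\theta}(\log\lambda)^{-1/s}$, because

$$\frac{(\ell-1)(q-1)}{q\ell s}+\frac1q=\frac1s.$$

In each case $\rho\to0$ and $\rho\ge c\lambda^{-\ell/2}$. For (d), this holds because $q/s<\ell$ when $\ell>1$, while the logarithm is absent when $\ell=1$. Hence Lemma 8 applies with mesh size $h/R$ as soon as $h\le c\lambda^{-\ell/2}$ with $c$ small. Together, (a)–(d) cover all cases of (10). $\square$

**Remark 11.** Choice (a) does not use (A3). If (A3) fails, then $\theta_p\le0$, and $\sup_hE(h,\lambda)$ does not tend to zero.

The right-hand side in Theorem 10 depends on $\lambda$. Up to logarithms, one fixed problem shows the same rate throughout a range of $\lambda$ that grows as the mesh is refined.

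**Theorem 12.** *For the matrices (7), under (A3), there are constants $c,\lambda_1$ with the following property. For every $h$ there is one vector $b$ with $\|b\|_q\le1$ such that*

$$\|x_\lambda-x^*\|_p\ge c\,\Phi(\lambda)(\log\lambda)^{-4-2d/p}\qquad\text{for all }\lambda_1\le\lambda\le h^{-1/\ell}.$$

*Proof.* Let $\rho_j,\tau_j$ be the parameters that give the lower bound $c\Phi(2^j)$ in the preceding proof. Put $\sigma_j=1/(2j^2)$. Since $\sum\sigma_j<1$, disjoint balls of radii $6\sigma_jR$ fit along a diameter of the fixed ball of radius $6R$.

In the $j$th ball, apply Lemma 9 with $(R,\tau_j)$ replaced by $(\sigma_jR,\sigma_j^2\tau_j)$. The right side of the hypothesis of (18) is unchanged, so the hypothesis holds for all $\lambda\le2^j$. The resulting vector $b_j$ satisfies $\|b_j\|_q^q\le\sigma_j^d$. The lower bound for the error becomes $c\sigma_j^{2+d/p}\Phi(2^j)$.

Let $b$ be the sum of the $b_j$ over all $j\ge j_0$ with $2^{j-1}\le h^{-1/\ell}$. We have $\rho_j\sigma_j\ge c2^{-j\ell/2}j^{-2}$ and $h\le2^{-(j-1)\ell}$. So the mesh is fine enough for all these blocks if $j_0$ is a large constant. The supports are disjoint, and hence $\|b\|_q^q\le\sum\sigma_j^d\le1$.

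Set $\lambda_1=2^{j_0}$. For a given $\lambda$, use the block with $2^{j-1}<\lambda\le2^j$. $\square$

Since the blocks do not depend on $\beta$, they also limit every other penalty function.

**Theorem 13.** *Let $A$ be given by (7), with $d\ge3$, and let $1<q<\infty$. For a penalty function $\beta$, put*

$$\Theta(\beta)=\inf_{t>0}\bigl(t+\beta(t)^{1-q}\bigr)\in(0,\infty].$$

*Then, with constants depending only on $\Omega$, $d$, and $q$,*

$$c\min\{1,\Theta(\beta)\}\le\sup_h\ \sup_{\|b\|_q\le1}\|x_\beta-x^*\|_1\le C\,\Theta(\beta).$$

*In particular, for equation (2) this supremum is at least $c\lambda^{1-q}$, for all $\lambda>1$ and $\ell\ge1$.*

*Proof.* Let $\beta(t)>0$ and $v=[e-t]_+$. By (6), $Lv\le[b-\beta(t)]_+\le\beta(t)^{1-q}[b]_+^q$. Summing over the grid gives $\int v\le\beta(t)^{1-q}$. This proves the upper bound.

For the lower bound, use a perforated block and (19) on a sufficiently fine mesh. Then $\tau$ is a constant multiple of $\rho^{2-2/q}$, so it can take any value in an interval $(0,\tau_0]$. The hypothesis of (18) reads $\beta(\tau)\le c_3\tau^{-1/(q-1)}$. If it fails, then $\Theta(\beta)\le C_3\tau$, where $C_3=1+c_3^{1-q}$. It therefore holds for $\tau=\min\{\tau_0,\Theta(\beta)/(2C_3)\}$, and (18) gives an error of at least $c\tau$.

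For (2) we have $\beta(t)\le\lambda$ on $[0,1]$, so $\Theta(\beta)\ge\lambda^{1-q}$. $\square$

**Remark 14.** Problem (1) is the ordinary linear complementarity problem with matrix $M$. Lemmas 2 and 3 and the inequality $g(v)\le Mv+\beta(v)-b$ also hold for its usual penalized equation $Mx+\beta(x)=b$. All results of Sections 3 and 4 therefore apply to that equation as well.

## 5. Examples

**Example 1.** Let $q=\ell+1$ and $1\le p\le2$. Then $s=2$ and $\theta=\ell/2$, so Theorem 10 gives (4). For the linear penalty $\ell=1$ with square-integrable data, the three orders are

$$\lambda^{-3/4},\qquad(\lambda\log\lambda)^{-1/2},\qquad\lambda^{-1/2}.$$

For $d\ge3$, suppose that $E(h,\lambda)\le C_h\lambda^{-\ell}$ for all $\lambda\ge2$. Taking $\lambda^{\ell/2}=c/h$ in Theorem 10 shows that $C_h\ge c/h\asymp n^{1/d}$ for small $h$.

**Example 2.** Let $d=3$ and $p=q=2$. The exact order is $\lambda^{-\ell/(\ell+1)}$. For $\ell=1,2,4$ the uniform exponents are $1/2$, $2/3$, and $4/5$, whereas each fixed problem converges with exponent at least $1$, $2$, and $4$, respectively.

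**Example 3.** Power penalties were introduced in [4] for a parabolic problem in one space variable. We show that the lower bound $c\lambda^{-\theta}$ already occurs for problems of this type.

Let $h=1/N$. Consider the grid $z\in h\mathbb Z/\mathbb Z$, $t\in\{h^2,2h^2,\dots,3\}$, with weight $h^3$ per point. Let $A=\partial_t^--\Delta_h+2I$, where $\partial_t^-$ is the backward difference quotient with zero initial value. This matrix satisfies (A1) with $\gamma=2$, and it satisfies (A2). Put

$$S=\{(t,z)=(1+jh,0):0\le j<N\},\qquad\chi=\min\{t,1\}-\mathbf 1_S,\qquad u=M^{-1}(h^{-2}\mathbf 1_S).$$

One time step for $u$ applies the nonnegative circulant matrix $P=((1+3h^2)I-h^2\Delta_h)^{-1}$, after adding a unit coordinate vector if the time belongs to $S$. The entries of $P^m$ are at most

$$\frac1N\sum_{k=0}^{N-1}\bigl(1+4\sin^2(\pi k/N)\bigr)^{-m}\le C(N^{-1}+m^{-1/2}).$$

The sources are $N$ steps apart, so

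$$0\le u\le C\sum_{j=0}^{N-1}\bigl(N^{-1}+(1+jN)^{-1/2}\bigr)\le C_4$$

for some constant $C_4\ge1$. The column sums of $P$ equal $(1+3h^2)^{-1}$. Hence $h\sum_zu(t,z)\ge\exp(-9)$ for $2\le t\le3$, and $\|u\|_1\ge c$.

Let $\psi=u/C_4$ and $b=\tau(2h^{-2}\mathbf 1_S-M\chi)$. Then $x^*=-\tau\chi$. Since $u=0$ for $t<1$, we have $\{\psi>\chi\}\subset S$. The computation in Lemma 9 gives $e\ge\tau\psi$ whenever $\lambda\tau^{1/\ell}\le\tau h^{-2}$.

Moreover, $|b|\le4\tau$ except at no more than $4N$ points, where $|b|\le C\tau h^{-2}$. Thus $\|b\|_q\le1$ for $\tau=ch^{2-2/q}$. Choosing $N=\lceil C\lambda^{q/(2s)}\rceil$ with $C$ large yields

$$\|x_\lambda-x^*\|_1\ge c\lambda^{-\theta}.$$

With $q=\ell+1$, the exponent in (3) is therefore optimal for this family.

## 6. Conclusion

The dimension-free exponent $\ell/2$ of [1] cannot be improved under (A1) and (A2). It is attained by shifted finite-difference Laplacians in three or more variables, and by an implicit heat scheme in one space variable. For the matrices (7), formula (10) gives the exact worst-case order for all $1<q<\infty$ and all $p$ for which convergence is uniform in the mesh. When $d\ge3$, this order remains below $q-1$ however large $\ell$ is.
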